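# General Characterizations of Measurable Inductive Inference over Real-Valued Data Presentations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A characterization theorem in formal learning theory says, without mentioning methods, which inductive problems have reliable methods. Building on Gold [9] and Putnam [22], Kelly [13] proved such a theorem for arbitrary background knowledge. If K is a set of infinite sequences of natural numbers, then a hypothesis P can be semi-detected in the limit over K exactly when P ∩ K is a countable union of closed subsets of K. He gave companion results for computable scientists and for identification, and asked whether diagonal arguments account for every unsolvable problem. His book [14] treats further criteria of convergence and answers that question for Borel problems. De Brecht and Yamamoto [7] and Baltag, Gierasimczuk and Smets [1] carried the theory to other countably based spaces.

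All of this work allows only countably many possible observations. In statistics a datum is usually a real number, and a method must be measurable if its chance of error is to be defined. The topological criteria of Dembo and Peres [8] and of Boeken, Skapinakis, Genin and Mooij [4] become necessary once the sampling laws or the precision of the tests are restricted. Bousquet et al. [5] learn from exact real data, using universally measurable strategies in a particular game.

Kelly's proof does extend to real data if a scientist may be any function at all, but it does not produce a Borel measurable scientist. A closed set of presentations is now given by an arbitrary tree of real sequences. Even when P is Borel, the closed sets that make it up need not be definable. Nor can we trade the reals for their digits: a hypothesis about the first datum is settled at once, however high its Borel rank as a property of digit sequences.

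The obstacle is a recognized open problem in descriptive set theory. Maitra, Pestien and Ramakrishnan [20] overcame it for open sets. Barua [2] and Barua and Maitra [3] treated all additive Borel classes, but assumed a regularity axiom that contradicts the axiom of choice. Barua and Maitra leave the problem open in ZFC, even at the second level, which is the level of semi-detection. I know of no later solution.

This paper solves that problem in ZFC and extends Kelly's characterization to measurable scientists with data from any standard Borel space. The extension holds for every Borel criterion of convergence, of which convergence in the limit is one. It also gives a new test: a measurable solution exists as soon as the problem is solvable on each countable set of data values, by unrelated methods. Consequently diagonal arguments remain complete. We also characterize measurable identification among continuum many overlapping hypotheses.

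For countably many data values, our detection theorems place no restriction on K, so they contain Kelly's Theorem 2.2. For uncountably many we assume that the problem is analytic, and we show that the conclusion fails for co-analytic K.

The technique descends from Louveau's separation theorem [17], its extensions to Wadge classes and flowcharts [18, 15], and its adaptation in [3]. The regularity axiom is used in [3] to give arbitrary cylinders the Baire property. The new step is to run the category argument on a suitable countable alphabet, where this property is automatic, and to admit each finite data sequence as a parameter. The solutions found for different finite sequences can then be assembled measurably.

## 2. Borel Characterizations of Measurable Inductive Inference

Let X be a nonempty standard Borel space of possible data, such as ω or ℝ. Let X* be the set of finite sequences from X. For t ∈ X^ω, let t[n] be its initial segment of length n. For σ ∈ X*, let lh(σ) be its length and put B_σ = {t : σ ⊆ t}.

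The sets B_σ generate the *Baire topology* on X^ω. Topological terms refer to it unless we say otherwise. The Borel classes of a metrizable space Z are written Σ_ξ(Z) and Π_ξ(Z), so Σ_2(K) is the class in Kelly's theorem.

The sets X* and X^ω are also standard Borel spaces. The words *measurable* (meaning Borel) and *analytic* refer to that structure. A *scientist* is a function on X*. For a scientist φ with values in {0, 1}, define:

> φ *semi-detects* P over K ⇔ for each t ∈ K, φ(t[n]) converges to 1 if and only if t ∈ P.
>
> φ *detects* P over K ⇔ for each t ∈ K, φ(t[n]) converges to 1 if t ∈ P, and to 0 otherwise.
>
> The problem (P, K) is *analytic* ⇔ P ∩ K and K − P are both analytic.

For instance, (P, K) is analytic whenever K is analytic and P is measurable.

Following [13], a *semi-demon* for P in K is a nonempty set L ⊆ K in which P and its complement are both dense, together with an extension function ζ. This function sends each initial segment σ of a member of L to a proper extension of σ of the same kind. We require that t ∈ L ∩ P whenever ζ(σ) ⊆ t for infinitely many σ.

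Our measurable scientists will first convert the data to bits. Let Ω be the Cantor space of subsets of ω × ω. A *report* is a set h ⊆ ω × X*. Its *trace* on t is

> tr(h, t) = {(i, n) : (i, t[n]) ∈ h} ∈ Ω.

The trace is continuous in t. Identify Ω with 2^ω by listing ω × ω recursively so that the kth pair has second coordinate at most k. If h is measurable, then the first k bits of tr(h, t) depend measurably on t[k]. So any scientist ψ for binary data yields a measurable scientist ψ^h, whose outputs on t are those of ψ on tr(h, t).

**Theorem 2.1, Characterization of Measurable Semi-Detectability over K:** Suppose that X is countable or that (P, K) is analytic. The following are equivalent.

1. Some measurable scientist semi-detects P over K.
2. Some scientist semi-detects P over K.
3. P ∩ K ∈ Σ_2(K).
4. For every countable S ⊆ X, P ∩ K ∩ S^ω ∈ Σ_2(K ∩ S^ω).

If (P, K) is analytic, then they are also equivalent to each of the following.

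5. P is semi-detectable over every compact subset of K.
6. P has no semi-demon in K.

*Proof:* The implications (1) ⇒ (2) ⇒ (5) and (3) ⇒ (4) are immediate. For (2) ⇒ (3), the sets {t : φ(t[m]) = 1 for all m ≥ n} are closed.

(4) ⇒ (1). If X is countable, take S = X and apply [13, Theorem 2.2]. The analytic case rests on Corollary 3.7.a, whose proof does not use the present theorem. That corollary gives a measurable report h and a Σ^0_2 set U ⊆ Ω such that, for t ∈ K,

> t ∈ P ⇔ tr(h, t) ∈ U.

By [13, Theorem 3], U has a recursive semi-detector ψ. Then ψ^h is as required.

(2) ⇒ (6). This is the diagonal argument of [13, Proposition 2.3]. Given an initial segment of a member of L, follow an extension in L − P until φ says 0, and then apply ζ. Repeating this forever produces a member of L ∩ P on which φ says 0 infinitely often.

Finally, suppose that (P, K) is analytic and that (4) fails for S. We use the theorem of Kechris, Louveau and Woodin [12; 11, 21.22]. It says that if an analytic subset A of a Polish space cannot be separated from a disjoint set B by an F_σ set, then some Cantor set L ⊆ A ∪ B meets B in a countable dense subset of L.

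Applied in S^ω, this gives a Cantor set L ⊆ K with L − P = {d_0, d_1, …} dense in L. Let ζ(σ) be a proper extension of σ that begins some member of L but begins no d_i with i ≤ lh(σ). This is a semi-demon in the compact set L. So (5) and (6) both fail. ∎

**Corollary 2.1.a, Characterization of Measurable Detectability over K:** Under the same assumption, some measurable scientist detects P over K if and only if P ∩ K and K − P are both in Σ_2(K).

*Proof:* A detector semi-detects P, and its negation semi-detects the complement. Conversely, take measurable semi-detectors for P and its complement, and side with the one whose current run of 1's is longer. ∎

**Corollary 2.1.b:** Let X = ω^ω, and let P ∩ K and K − P be Σ^1_1. If P is semi-detectable over K at all, then it is semi-detectable by a Δ^1_1 scientist.

*Proof:* In this case Corollary 3.7.a gives a Δ^1_1 report h, and ψ is recursive. ∎

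## 3. Characterizations for Arbitrary Criteria of Convergence

### Schemes

To treat all criteria together, we describe the answer a scientist reaches on a whole presentation by a transfinite decision list. The following notion is a many-valued form of the descriptions of Louveau and Saint Raymond [19]; compare the flowcharts of [15]. We define *schemes* u and *u-functions* on a metrizable space Z by recursion.

- Each q ∈ ω is a scheme. The only q-function is the constant q.
- If 1 ≤ ξ < ω_1 and v, w_0, w_1, … are schemes, then so is u = (ξ; v; w_0, w_1, …). A function f : Z → ω is a u-function if there are pairwise disjoint U_k ∈ Σ_ξ(Z), k ∈ ω, with f = f_k on U_k and f = f_* off their union. Here f_* is a v-function on Z, and each f_k is a w_p-function on Z for some p.

For example, the (ξ; 0; 1, 1, …)-functions are the indicators of Σ_ξ sets.

**Fact 3.1:**

(a) If f is a u-function and θ is continuous, then f ∘ θ is a u-function.

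(b) A u-function on a subspace of a zero-dimensional separable metrizable space extends to a u-function on the whole space.

*Proof:* Use induction on u. For (b), extend the U_k to Σ_ξ subsets of the whole space. By the generalized reduction property [11, 22.16], shrink these to disjoint Σ_ξ sets with the same union. Their intersections with the subspace are still the U_k. ∎

Next we fix a canonical u-function on Ω. Let ⟨·,·⟩ be a recursive pairing bijection. For a ∈ Ω, put a_k = {(i, n) : (⟨k, i⟩, n) ∈ a}. Define the components h_k of a report in the same way. Then tr(h, t)_k = tr(h_k, t), and a report can be specified by giving its components.

For each countable ξ ≥ 1, identify J_ξ = ω × ξ × ω × ω with the positive integers, recursively so when ξ is finite. Define by recursion:

> E_0 = Ω.
>
> G_{n,η} = {a : (0, n) ∈ a_0 and a_1 ∈ E_η}.
>
> j = (n, η, p, e) ∈ J_ξ *fires* at a ⇔ a_j ∈ G_{n,η}.
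>
> E_ξ = {a : no j ∈ J_ξ fires at a}.

Thus G_{n,0} is clopen, and E_η and G_{n,η} belong to Π_η(Ω) when η ≥ 1. Note that ∅ ∉ G_{n,η}.

Let F_q be the constant q. For u = (ξ; v; w_0, w_1, …), let

> F_u(a) = F_{w_p}((a_j)_2), if j = (n, η, p, e) is the least member of J_ξ that fires at a;
>
> F_u(a) = F_v(a_0), if no member of J_ξ fires at a.

The set on which j is the first to fire is in Σ_ξ(Ω), so F_u is a u-function. For a report h, write

> E_ξ^h = {t : tr(h, t) ∈ E_ξ} and F_u^h(t) = F_u(tr(h, t)).

A problem with countably many answers is given by sets Err_q ⊆ K, where Err_q consists of the presentations on which answer q is wrong. Several answers may be right on one presentation. A function f is *correct* at t if t ∉ Err_{f(t)}.

### Certificates

Until Theorem 3.7, let X = ω^ω, and fix a scheme and analytic sets Err_q. We consider only subschemes of this scheme, and ordinals up to a countable bound on those occurring in it.

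Choose a real z in which the sets Err_q are uniformly Σ^1_1, and in which the countably many objects E_η, F_w and the numberings of the J_ξ are uniformly Δ^1_1. All lightface classes are tacitly relative to z, and are computed in the usual Polish presentations of X* and X^ω. If σ ⊆ τ, then Σ^1_1(σ) ⊆ Σ^1_1(τ).

A report is *above* τ if every finite sequence occurring in it extends τ. We use three standard facts and their relativizations [21, Chapter 4; 10, Section 3].

- *Separation.* Disjoint Σ^1_1 sets are separated by a Δ^1_1 set.
- *Uniformization.* A Π^1_1 relation between points and numbers contains the graph of a Π^1_1 partial function with the same domain.
- *Coding.* There are a Π^1_1 set W ⊆ X* × ω and reports h[τ, e], for (τ, e) ∈ W, which for each τ are exactly the Δ^1_1(τ) reports above τ. The relations "W(τ, e) and (i, ρ) ∈ h[τ, e]" and "W(τ, e) and (i, ρ) ∉ h[τ, e]" are both Π^1_1.

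The last is the usual uniform coding of Δ^1_1(τ) sets, with each set cut down to its part above τ. It implies that for any Δ^1_1 relation Q, the relation

> W(τ, e) and Q(t, tr(h[τ, e], t), k)

is Π^1_1. Indeed, it says that W(τ, e) holds and that every a ∈ Ω either differs from the trace in some bit or satisfies Q(t, a, k). This justifies the complexity calculations below.

A *ξ-certificate* is a pair (τ, j) with j = (n, η, p, e) ∈ J_ξ, lh(τ) = n and W(τ, e). Its *region* is

> V(τ, j) = {t ∈ B_τ : tr(h[τ, e], t) ∈ G_{n,η}},

and its *advice* is the report h[τ, e]_2. If t ∈ V(τ, j), then τ = t[n]. Hence *the union of the regions of a Π^1_1(σ) set of certificates is Π^1_1(σ)*, since only the number j has to be quantified.

We will use the following observation repeatedly.

> (∗) Let g and g′ be Δ^1_1(τ) reports above τ, let η < ξ, and let p ∈ ω. Then some ξ-certificate (τ, (lh(τ), η, p, e)) has region B_τ ∩ E_η^g and advice g′.

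To see this, let e code the report with components {(0, τ)}, g, g′, ∅, ∅, ….

**Lemma 3.2:** Let D be Σ^1_1(σ). Let 𝒢 be a Π^1_1(σ) set of ξ-certificates (τ, j), all with τ ⊇ σ, whose regions cover D. Then there is a Δ^1_1(σ) report h above σ such that:

(a) for each t ∈ D, some j ∈ J_ξ fires at tr(h, t);

(b) for any t, if j = (n, η, p, e) fires at tr(h, t), then (t[n], j) ∈ 𝒢 and tr(h, t)_j = tr(h[t[n], e], t). In particular, t ∈ V(t[n], j).

The component h_0 may be any prescribed Δ^1_1(σ) report above σ.

*Proof:* Consider the relation between t and j = (n, η, p, e) which says that (t[n], j) ∈ 𝒢 and t ∈ V(t[n], j). Uniformize it by a Π^1_1(σ) partial function s. For t ∈ D, we have s(t) = j exactly when no pair (t, j′) with j′ ≠ j is in the graph of s. So

> M_0 = {(t[n], j) : t ∈ D and s(t) = j = (n, η, p, e)}

is Σ^1_1(σ). By separation, choose a Δ^1_1(σ) set M with M_0 ⊆ M ⊆ 𝒢.

For j = (n, η, p, e), put (i, ρ) into h_j exactly when

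> lh(ρ) ≥ n, (ρ[n], j) ∈ M and (i, ρ) ∈ h[ρ[n], e].

This condition is Δ^1_1(σ), uniformly in j. The trace of h_j on t is tr(h[t[n], e], t) if (t[n], j) ∈ M, and is empty otherwise. Since ∅ ∉ G_{n,η}, this gives (b). For t ∈ D the index s(t) fires, which gives (a). ∎

Let A ⊆ B_σ be Σ^1_1(σ). Put cl_0^σ(A) = B_σ. For ξ ≥ 1, obtain cl_ξ^σ(A) by removing from B_σ the regions of all ξ-certificates (τ, j) with τ ⊇ σ and V(τ, j) ∩ A = ∅. These certificates form a Π^1_1(σ) set. So cl_ξ^σ(A) is a Σ^1_1(σ) set containing A.

**Lemma 3.3:** If a Σ^1_1(σ) set D ⊆ B_σ misses cl_ξ^σ(A), then some Δ^1_1(σ) report h above σ satisfies A ⊆ E_ξ^h and D ∩ E_ξ^h = ∅.

*Proof:* If ξ = 0, then D is empty and h = ∅ works. Otherwise apply Lemma 3.2 to the certificates whose regions were removed. ∎

### A countable alphabet

Choose a countable set S ⊆ X such that

> for every σ ∈ S*, every nonempty Σ^1_1(σ) subset of X^ω meets S^ω.

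Such a set is built in ω steps. At each step there are countably many σ to consider, and countably many Σ^1_1(σ) sets for each. We add all the coordinates of one point from each nonempty such set.

A *condition* is a pair (σ, A), where σ ∈ S* and A is a nonempty Σ^1_1(σ) subset of B_σ. A condition (τ, A′) *refines* (σ, A) if τ properly extends σ and A′ ⊆ A. The sets A ∩ S^ω, for conditions (σ, A), form a base for a topology on S^ω, which we call the *fine* topology. It includes the Baire topology. If a finely open set meets A, then it contains A′ ∩ S^ω for some refinement (τ, A′) of (σ, A).

From now on, a set is *meager* if its intersection with S^ω is meager in the fine topology. Write A ⊑ Q when A − Q is meager.

**Lemma 3.4:**

(a) If (σ, A) is a condition, then A is not meager.

(b) If also Q ⊆ S^ω is Borel and A ∩ Q is not meager, then A′ ⊑ Q for some refinement (τ, A′) of (σ, A).

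*Proof:* (a) Let O_0, O_1, … be dense open sets of the fine topology. We construct successive refinements (σ_n, A_n), starting from (σ, A). When A_m is chosen, write it as the projection of a Π^0_1(σ_m) set Φ_m ⊆ X^ω × ω^ω. This set is closed in the Polish product topology. Start a finite string s_m, initially empty. At stage n we maintain the following: each t ∈ A_n has, for every m ≤ n, a witness y ⊇ s_m with (t, y) ∈ Φ_m.

At stage n, pick a point of A_n, and lengthen each s_m, m ≤ n, by one digit along a witness for that point. The points of A_n that have witnesses extending all the new strings form a nonempty Σ^1_1(σ_n) set. Refine the resulting condition to (σ_{n+1}, A_{n+1}) with A_{n+1} ∩ S^ω ⊆ O_n.

Let t = ⋃ σ_n ∈ S^ω, and let y_m be the limit of s_m. Then (t, y_m) is a limit of points of Φ_m, so t ∈ A_m. Hence t belongs to A and to every O_n.

(b) The set A ∩ Q is Borel in the fine topology, so it has the Baire property. It is therefore comeager in some nonempty finely open set. By (a), that open set meets A. Take a refinement inside it. ∎

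We will usually apply (a) in this form: *for σ ∈ S\*, a meager Σ^1_1(σ) subset of B_σ is empty.*

**Lemma 3.5:** Let (σ, A) be a condition and let ξ ≥ 1.

(a) If U ∈ Σ_ξ(S^ω) and A ∩ U is not meager, then cl_η^τ(A′) ⊑ U for some η < ξ and some refinement (τ, A′) of (σ, A).

(b) If Q ∈ Π_ξ(S^ω) and A ⊑ Q, then cl_ξ^σ(A) ⊑ Q.

*Proof:* We prove both parts, for all conditions, by induction on ξ.

(a) If ξ = 1, pick t ∈ A ∩ U and an initial segment τ of t, longer than σ, with B_τ ∩ S^ω ⊆ U. Take η = 0 and A′ = A ∩ B_τ.

If ξ > 1, then U contains a set Q ∈ Π_η(S^ω), with 1 ≤ η < ξ, such that A ∩ Q is not meager. Lemma 3.4 gives a refinement with A′ ⊑ Q. Apply (b) at level η.

(b) Put D = cl_ξ^σ(A) and U = S^ω − Q. Suppose that D ∩ U is not meager. By (a), there are η < ξ and a refinement (τ, A′) of (σ, D) with cl_η^τ(A′) ⊑ U.

Since A ⊑ Q, the Σ^1_1(τ) set A ∩ cl_η^τ(A′) is meager, and so it is empty. By Lemma 3.3, some Δ^1_1(τ) report g above τ satisfies

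> A′ ⊆ E_η^g and A ∩ B_τ ∩ E_η^g = ∅.

By (∗), B_τ ∩ E_η^g is one of the regions removed in forming D. But it contains the nonempty subset A′ of D, a contradiction. ∎

The next lemma passes from an arbitrary solution on S to a definable solution on X.

**Lemma 3.6:** Let σ ∈ S*, and let D ⊆ B_σ be Σ^1_1(σ). Suppose that some u-function f on S^ω is correct on D ∩ S^ω apart from a meager set. Then F_u^h is correct on all of D, for some Δ^1_1(σ) report h above σ.

*Proof:* We use induction on u, for all σ and D at once. If u = q, then D ∩ Err_q is meager, hence empty, and h = ∅ works.

Let u = (ξ; v; w_0, w_1, …), and let U_k, f_k and f_* witness that f is a u-function. Consider a ξ-certificate (τ, (n, η, p, e)) with τ ⊇ σ and advice g′. Call it *good* if F_{w_p}^{g′} is correct at every point of D in its region. The good certificates form a Π^1_1(σ) set. So the set D′ of points of D lying in no good region is Σ^1_1(σ).

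*We claim that each D′ ∩ U_k is meager.* Suppose not. Lemma 3.5(a) gives η < ξ and a refinement (τ, A) of (σ, D′) with cl_η^τ(A) ⊑ U_k. Then f_k is correct, apart from a meager set, on the Σ^1_1(τ) set D ∩ cl_η^τ(A).

Choose p such that f_k is a w_p-function. By the induction hypothesis, there is a Δ^1_1(τ) report g′ above τ such that F_{w_p}^{g′} is correct throughout D ∩ cl_η^τ(A). The set

> D_1 = {t ∈ D ∩ B_τ : F_{w_p}^{g′} is not correct at t}

is therefore a Σ^1_1(τ) set that misses cl_η^τ(A). Lemma 3.3 gives a Δ^1_1(τ) report g above τ with A ⊆ E_η^g and D_1 ∩ E_η^g = ∅. Now (∗) gives a good certificate whose region contains A. This contradicts ∅ ≠ A ⊆ D′, and proves the claim.

By the claim, f_* is correct on D′ ∩ S^ω apart from a meager set. The induction hypothesis gives a Δ^1_1(σ) report h_0 above σ such that F_v^{h_0} is correct on all of D′. The set D_2 of points of D at which F_v^{h_0} is not correct is Σ^1_1(σ), and it is covered by good regions. Apply Lemma 3.2 to D_2 and the good certificates, with this h_0, to obtain h.

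Let t ∈ D. If some index fires at tr(h, t), then by Lemma 3.2(b) the value F_u^h(t) is computed from the advice of a good certificate whose region contains t. So it is correct. If no index fires, then t ∉ D_2 and F_u^h(t) = F_v^{h_0}(t), which is again correct. ∎

### The characterizations

**Theorem 3.7, Characterization of Measurable Answer Functions:** Let X be standard Borel, let K ⊆ X^ω, and let the sets Err_q ⊆ K be analytic. For every scheme u, the following are equivalent.

1. F_u^h is correct on K for some measurable report h.
2. Some u-function on K is correct everywhere on K.
3. For each countable S ⊆ X, some u-function on K ∩ S^ω is correct everywhere on K ∩ S^ω.

*Proof:* Fact 3.1(a) gives (1) ⇒ (2) ⇒ (3).

For (3) ⇒ (1), regard X as a Borel subset of ω^ω. Enlarging X to ω^ω preserves (3), and reports restrict back to X. So we may assume X = ω^ω. Take the alphabet S chosen above, and extend the function given by (3) to S^ω by Fact 3.1(b). The extension is correct everywhere, since no answer is wrong outside K. Apply Lemma 3.6 with σ empty and D = X^ω. ∎

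**Corollary 3.7.a:** Let (P, K) be analytic and let 1 ≤ ξ < ω_1. Suppose that P ∩ K ∩ S^ω ∈ Σ_ξ(K ∩ S^ω) for each countable S. Then P ∩ K = K − E_ξ^h for some measurable report h.

If X = ω^ω, the sets P ∩ K and K − P are Σ^1_1, and ξ is recursive, then the numberings can be chosen so that h is Δ^1_1.

*Proof:* Take u = (ξ; 0; 1, 1, …), so that F_u is the indicator of Ω − E_ξ. Take Err_0 = P ∩ K, Err_1 = K − P, and Err_q = K for q ≥ 2.

For the second statement, number the sets J_η, η ≤ ξ, uniformly along a recursive well-ordering. The sets E_η then have uniformly recursive Borel codes, so no parameter z is needed. ∎

The set U used in Theorem 2.1 is Ω − E_2. It does not depend on the problem, and so neither does the recursive scientist ψ used there.

Now let a scientist either conjecture a natural number or stay silent at each stage. His *stream* on t is the sequence of conjectures he makes. A *criterion* is any Borel set C ⊆ ω^ω, thought of as the set of streams that count as accepting the hypothesis.

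> φ *C-detects* P over K ⇔ for each t ∈ K, the stream of φ on t is infinite, and it belongs to C if and only if t ∈ P.

Call a subset of ω^ω *non-self-dual* if it is not a continuous preimage of its complement. We need two known results on such sets.

**Fact 3.8:**

(a) (Louveau and Saint Raymond [19]; see [16, Theorem 5.1.3].) For each non-self-dual Borel set C there is a scheme u whose functions on ω^ω are exactly the indicators of the continuous preimages of C.

(b) (Wadge, Steel and Van Wesep; see [23, 6].) For each Borel set C there are a partition of ω^ω into clopen, possibly empty, sets N_p and non-self-dual continuous preimages C_p of C such that C ∩ N_p = C_p ∩ N_p for all p ∈ ω.

In [19, 16] the classes in (a) are generated from {∅} by our recursion clause and by complementation. Complementation amounts to exchanging the answers 0 and 1 throughout a scheme.

**Theorem 3.9, Characterization of Measurable C-Detectability over K:** Let C be any criterion. Suppose that X is countable or that (P, K) is analytic. The following are equivalent.

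1. Some measurable scientist C-detects P over K.
2. Some scientist C-detects P over K.
3. P ∩ K = θ⁻¹(C) for some continuous θ : K → ω^ω.
4. For each countable S ⊆ X, condition (3) holds with K ∩ S^ω in place of K.

*Proof:* The stream of a C-detector is continuous on K. Conversely, given a continuous θ, a scientist can announce the next coordinate of θ(t) as soon as it is constant on the part of K consistent with the data. So (2) ⇔ (3) for all X, P and K. Clearly (1) ⇒ (2) and (3) ⇒ (4). If X is countable, the theorem follows.

It remains to prove (4) ⇒ (1) for analytic problems. Take the sets C_p of Fact 3.8(b), and take their schemes u_p from Fact 3.8(a). Put

> u = (1; 2; u_0, u_1, …).

The partition into the sets N_p shows that the indicator of C is a u-function. Use the error sets from the proof of Corollary 3.7.a, so that the answer 2 is wrong throughout K. By (4) and Fact 3.1(a), condition (3) of Theorem 3.7 holds. So F_u^h is correct on K for some measurable report h.

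Since F_u is a u-function, it equals 2 outside a disjoint union O of open sets U_k ⊆ Ω. On each U_k it agrees with a u_p-function on Ω, for some p. By Facts 3.1(b) and 3.8, that function is the indicator of θ_k⁻¹(C) for a continuous θ_k : Ω → ω^ω.

The restrictions of the θ_k to the U_k combine into a continuous map on O. By (3) ⇒ (2) for binary data, some scientist ψ C-detects {a : F_u(a) = 1} over O. For t ∈ K, correctness implies that tr(h, t) ∈ O, and that F_u^h(t) = 1 exactly when t ∈ P. Hence ψ^h C-detects P over K. ∎

**Corollary 3.9.a:** Let P and K be measurable and let C be any criterion. Then exactly one of the following holds.

- A measurable scientist C-detects P over K.
- Nature has a single strategy, using only countably many data values, which responds to the outputs of any scientist with a presentation in K on which he fails.

*Proof:* The alternatives are incompatible. If the first fails, then P is not C-detectable over K ∩ S^ω for some countable S. As in [14], consider the game in which nature plays data from S and the scientist plays outputs. The scientist wins if the presentation is outside K or his stream is right for it. This is a Borel game in which he has no winning strategy. By Martin's theorem that Borel games are determined [11, 20.5], nature has one. ∎

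## 4. Applications of the Theorems

**Example (The Barua–Maitra Problem):** A *measurable cylinder* is a set {t : t[n] ∈ A} with A ⊆ X^n measurable. Let Π*_0 be the class of these sets. Let Σ*_ξ consist of the countable unions of sets from the classes Π*_η, η < ξ, and let Π*_ξ consist of their complements. Then, in ZFC, for every 1 ≤ ξ < ω_1:

> If an analytic set A is separated from an analytic set B by a member of Σ_ξ(X^ω), then it is separated from B by a member of Σ*_ξ.

To see this, apply Corollary 3.7.a with P = A and K = A ∪ B. Each bit of tr(h, t) is the indicator of a measurable cylinder. Induction on η then shows that E_η^h ∈ Π*_η for every measurable report h. So the complement of E_ξ^h is the required set.

Taking B to be the complement of A, we find that Σ*_ξ consists of exactly the measurable members of Σ_ξ(X^ω). This answers the question in [3, Section 5]. (The boldface equation there is printed with the ordinary Borel hierarchy of the Polish product. It must be read with the hierarchy built on measurable cylinders, as in its lightface version, since a cylinder can have a base of any Borel rank.)

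The induction is uniform. So the second part of Corollary 3.7.a also gives the lightface separation theorem [3, Theorem 1.1] without its regularity axiom.

**Example (Gradual Verification):** Read the conjecture i as a confidence of 1 − 2^{−i} in P, and let C be the set of streams that tend to infinity. A C-detector's confidence tends to 1 exactly when P is true. By Theorem 3.9, an analytic problem that admits such a method on each countable alphabet admits a measurable one on all of X. The same holds when acceptance means saying 1 infinitely often, or saying 1 with limiting frequency one.

**Example (Polynomial Dynamics):** Suppose that K is analytic and that K ∩ S^ω is countable for every countable S. Then condition (4) of Theorem 2.1 holds for every hypothesis. So every measurable hypothesis is measurably detectable over K. This extends [13, Corollary 2.2.c], where K itself is countable.

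For instance, let K consist of the real sequences satisfying t_{n+1} = p(t_n) for some real polynomial p. If p has degree at most d, then the first d + 2 terms determine the sequence. For either the first d + 1 terms are distinct and we can interpolate, or the sequence has already entered a cycle. So this uncountable K has the required property.

**Example (Kant with Co-analytic Knowledge):** The assumption that K is analytic cannot be replaced by the assumption that it is co-analytic. Let M_0 and M_1 be disjoint co-analytic subsets of ω^ω that no Borel set separates [11, Section 35.A]. Let I ⊆ 2^ω be the set of sequences with infinitely many 1's, which represents infinite divisibility in [13]. Let X be the disjoint union of ω^ω and {0, 1}, and put

> P = {x⌢b : x ∈ ω^ω, b ∈ I},
>
> K = {x⌢b : x ∈ M_1, b ∈ I} ∪ {x⌢b : x ∈ M_0, b ∈ 2^ω − I}.

Then P is measurable and K is co-analytic. An unrestricted scientist knows the answer after one datum.

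Suppose that a measurable φ semi-detects P over K. Let U_x be the F_σ set of those b ∈ 2^ω for which φ converges to 1 on x⌢b. If x ∈ M_1, then U_x contains I, so it is comeager in 2^ω. If x ∈ M_0, then U_x misses a dense set, so it is meager in 2^ω. But the set of x for which U_x is meager in 2^ω is Borel [11, 16.1]. It separates M_0 from M_1, a contradiction.

## 5. Characterizations of Measurable Identifiability

With real data, a scientist can hope to identify a real parameter exactly, so we now allow continuum many hypotheses. Let Y be a nonempty Polish space of hypotheses, and let R ⊆ X^ω × Y be an adequacy relation. Write R_t = {y : R(t, y)}. As in [13], one presentation may have many adequate hypotheses.

> φ : X* → Y *identifies* R over K ⇔ for each t ∈ K, the sequence φ(t[n]) is eventually constant, with value in R_t.
>
> A set A ⊆ K is *homogeneous* ⇔ a single hypothesis is adequate for every member of A.

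**Theorem 5.1, Characterization of Measurable Identifiability over K:** Let K be analytic and let R be measurable. Suppose that either

(a) every R_t is countable, or

(b) Y is σ-compact and every R_t is closed.

The following are equivalent.

1. Some measurable scientist identifies R over K.
2. Some scientist identifies R over K.
3. K is a union of relatively closed sets K_n, n ∈ ω, such that K_n ∩ B_σ is homogeneous whenever lh(σ) = n.
4. For each countable S ⊆ X, K ∩ S^ω is a countable union of relatively closed homogeneous sets.

*Proof:* The implications (1) ⇒ (2) and (3) ⇒ (4) are immediate. For (2) ⇒ (3), take K_n = {t ∈ K : φ(t[m]) = φ(t[n]) for all m ≥ n}.

Assume (4). We may suppose that X = ω^ω, giving R empty sections at the new presentations. We may also suppose that Y = ω × 2^ω. In case (a), embed Y as a Borel subset of that space, and replace any conjecture outside Y by a fixed hypothesis. In case (b), pull R back along a continuous surjection from that space onto Y. The *basic* subsets of Y are now the compact open sets {m} × {b : s ⊆ b}.

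In case (a), the Lusin–Novikov theorem [11, 18.10] makes R a countable union of graphs of measurable partial functions r_k with measurable domains. In case (b), the set Z_N = {t : R_t ∩ N = ∅} is measurable for each basic N, because a Borel set with compact sections has a Borel projection [11, 28.8].

Choose the parameter z so that K is Σ^1_1, and so that R and the r_k (with their domains) or the Z_N are uniformly Δ^1_1. Choose S as in Section 3. Lemmas 3.2–3.5 apply for ξ ≤ 2. By (4), there are closed sets Q_i ⊆ S^ω covering K ∩ S^ω, and hypotheses y_i adequate throughout K ∩ Q_i.

*Claim: each condition (σ, D) with D ⊆ K has a refinement (τ, A) such that some Δ^1_1(τ) hypothesis is adequate throughout A⁺ = K ∩ cl_1^τ(A).*

By Lemma 3.4, there are i and a refinement (τ, A) with A ⊑ Q_i. In case (a), the countably many Borel sets Q_i ∩ {t : r_k(t) = y_i} cover D ∩ S^ω, so we may also arrange that A ⊑ {t : r_k(t) = y_i} for some k. By Lemma 3.5(b), A⁺ ⊑ Q_i. Thus y_i is adequate on A⁺ apart from a meager set.

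In case (a), for each basic N we have

> y_i ∈ N ⇔ r_k(t) ∈ N for some t ∈ A.

Both directions hold because nonempty Σ^1_1(τ) subsets of A are not meager. So the set of basic neighborhoods of y_i is Σ^1_1(τ). Its complement is too, since y_i ∉ N exactly when y_i lies in a basic set disjoint from N. Hence y_i is Δ^1_1(τ). The set {t ∈ A⁺ : y_i ∉ R_t} is now Σ^1_1(τ) and meager, so it is empty.

In case (b), call a basic set N *excluded* if A⁺ meets Z_N. This property is Σ^1_1(τ). If y_i ∈ N, then A⁺ ∩ Z_N is meager and hence empty. So no excluded set contains y_i.

Call a basic set *safe* if it is not covered by finitely many excluded sets. This property is Π^1_1(τ). The set {m} × 2^ω containing y_i is safe, and one of the two halves of any safe set is safe. By uniformization, we get a sequence of safe sets, each a half of the last, whose graph is Π^1_1(τ). Being total, the sequence is Δ^1_1(τ). It shrinks to a Δ^1_1(τ) point y that lies in no excluded set. For t ∈ A⁺, every basic neighborhood of y therefore meets the closed set R_t, so y ∈ R_t. This proves the claim.

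Fix a Δ^1_1 map d from subsets of ω onto Y such that each y has a preimage recursive in y. The *hypothesis* of a 2-certificate (τ, j) with advice g′ is d({i : (i, τ) ∈ g′}). Call the certificate *good* if its hypothesis is adequate throughout K ∩ V(τ, j). Goodness is Π^1_1. So the set D of points of K lying in no good region is Σ^1_1.

Suppose that D is nonempty. The claim, with σ empty, gives (τ, A) and a Δ^1_1(τ) hypothesis y adequate throughout A⁺. By Lemma 3.3, some set E_1^g, with g a Δ^1_1(τ) report above τ, separates A from {t ∈ K ∩ B_τ : y ∉ R_t}. Using (∗) with advice that codes y, we get a good region containing A. This contradicts ∅ ≠ A ⊆ D. So the good regions cover K.

Let h be the report that Lemma 3.2 gives for K and the good certificates. For j = (n, η, p, e) ∈ J_2, put

> H_j(t) = d({i : (i, t[n]) ∈ (h_j)_2}).

This depends measurably on t[n]. It is adequate for t whenever t ∈ K and j fires at tr(h, t).

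At stage m, the scientist finds the least j = (n, η, p, e) with j, n ≤ m whose firing is consistent with the first m bits of the trace, and conjectures H_j(t). If there is none, he conjectures a fixed hypothesis. This scientist is measurable. For t ∈ K, some j fires. The set on which an index fires is closed in Ω, so every index that does not fire is eventually ruled out. Hence he settles on H_j(t) for the least j that fires. ∎

Case (b) includes all problems with a parameter in ℝ^d for which the adequate values form a closed set. Two examples show why the assumptions are present.

**Example (Large Hypothesis Spaces):** Let F ⊆ ω^ω × ω^ω be a closed set whose sections F_x are nonempty, but which contains the graph of no total Borel function [11, 18.17]. Let X = Y = ω^ω, let K = X^ω, and put R_t = F_{t_0}. An unrestricted scientist succeeds after one datum. A measurable identifier would select a member of F_x in a Borel way, namely its final conjecture on (x, x, …). So σ-compactness cannot be dropped from case (b).

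**Example (Unstable Identification):** Suppose we require only that all but finitely many conjectures be adequate, and not that they stabilize. Then measurability is a real restriction, even with countably many hypotheses.

Take F as above, and trees T_x ⊆ ω*, depending measurably on x, such that the branches of T_x are the members of F_x. The hypotheses are the members of ω*. Let K consist of the sequences t = (x, s_1, s_2, …) with x ∈ ω^ω and s_n ∈ ω*.

By Ramsey's theorem, (s_n) has an infinite subsequence that is constant, pairwise incomparable, or strictly increasing under extension. The usual proof selects one measurably in t. Let Z(t) be the set of its terms in the first two cases, and the empty set in the third. Put R_t = T_x − Z(t).

An unrestricted scientist chooses y ∈ F_x and conjectures y[n] at each stage n ≥ 1. Since Z(t) is an antichain, at most one of these conjectures is inadequate.

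Given a measurable scientist φ, form t by putting t_0 = x and t_n = φ(t[n]) for n ≥ 1. If φ succeeds on t, then the first two cases are impossible. So the selected subsequence increases to a branch of T_x. If φ succeeded for every x, this would be a Borel selection from the sets F_x, which does not exist.

## 6. Conclusion

Kelly's characterization of semi-detectability remains true for analytic problems when the data are real and the scientist must be Borel measurable. The corresponding characterization holds for every Borel criterion of convergence. It also holds for identification when the sets of adequate hypotheses are countable, or are closed in a σ-compact space. In each case a failure can be traced to countably many data values, and for semi-detection it can be traced to a demon on a compact set. The results for the additive Borel classes answer the question of Barua and Maitra in ZFC. Measurable scientists are strictly weaker than unrestricted ones when the background knowledge is co-analytic, when the hypothesis space is an arbitrary Polish space, or when conjectures need not stabilize.
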